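# A Short Proof of the Spectrum-Aware Invertibility Bounds by Noise Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

Instance encoding protects a sensitive input by releasing only an embedding of it. Hwang, Li, and Maeng recently bounded how well any attacker can invert such an embedding, with error measured through a feature map $\Psi$. Their proof imports a weighted multivariate van Trees inequality, expands it, and optimizes the result, and their three companion bounds each need another argument. We give a direct proof from one observation: a change of the input can be cancelled by a change of the noise, so that the embedding stays fixed. The core of the proof is a two-line computation that uses neither a likelihood nor a van Trees inequality. It gives the $\Psi$-bound without its tail condition, and the three companion bounds follow by substitution.

## 1 Introduction

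A user who does not trust a server can send it an *embedding* $e$ in place of the raw input $x$. This helps only if $x$ is hard to recover from $e$, so one wants a lower bound on the error of every possible attack.

Maeng et al. [2] proved such a bound for mean-squared error (MSE). Hwang, Li, and Maeng [1] sharpened it and extended it to deterministic encoders. Their main theorem, the *$\Psi$-bound*, covers errors of the form $\|\Psi(\hat x)-\Psi(x)\|^2$, which include perceptual metrics such as LPIPS. Its proof passes through an inequality for general statistical models, which requires care at infinity and does not apply without noise (Section 3.1).

In this paper, we treat the noise as a second input to the encoder and differentiate along directions that leave the embedding unchanged. The attack then drops out by the chain rule. Our contributions are as follows:

- We prove an elementary scalar inequality that holds with or without noise (Lemma 1).
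- We obtain the $\Psi$-bound by summing this inequality over the coordinates of $\Psi$, under weaker hypotheses than in [1] (Theorem 2).
- We obtain the other three bounds of [1] from the same inequality, in a few lines each (Corollaries 1 and 2).

## 2 Background: Bounds on Estimation Error

**Van Trees inequalities.** A classical way to bound an estimation error is to correlate it with a test variable, chosen so that the correlation does not depend on the estimator [3, 4]. Weighted versions are due to Bobrovsky et al. [5] and Gill and Levit [6], and Tsang [7] interprets the weights as vector fields. Gassiat and Stoltz [8] prove the unweighted inequality with no condition at infinity, after reducing to simple estimators by approximation. Young [9] gives a short proof of a weighted inequality on an interval. These proofs of van Trees inequalities all differentiate the likelihood or its square root. For noisy encoders our test variable agrees with that of [6], but we compute its correlation with the error differently. Bourne and Allison [10] prove different feature-space bounds by rate–distortion theory.

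**Ideas we borrow.** Trading a derivative in a parameter for a derivative in the noise comes from Malliavin calculus [11], where it is used to represent score functions [12, 13]. We use a finite-dimensional form of this idea. Our cutoff at infinity is standard and goes back at least to Gaffney [14]. The directions we substitute to obtain the $\Psi$-bound are those chosen in [1].

## 3 Bounding the Encoder's Invertibility by Cancelling the Noise

**Threat model.** We follow [1]. The input $x\in\mathbb R^d$ has density $\pi$, and the attacker sees
$$e=f(x)+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_m)\ \text{independent of }x .$$
Here $f:\mathbb R^d\to\mathbb R^m$ is differentiable, with Jacobian $J_f$; it is called $\mathrm{Enc}_D$ in [1]. An attack is any measurable map $\hat x=\mathrm{Att}(e)$. Randomized attacks are covered by conditioning on their independent seed.

### 3.1 Bound from Prior Work (Hwang et al. [1])

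For $\sigma>0$, let $\mathcal I_e=\sigma^{-2}J_f^\top J_f$. The standing conditions of [1] are the following.

**Assumption 1.** For almost every $e$, the joint density $p(e,x)$ is absolutely continuous in $x$. The score $s=\nabla\log\pi$ exists, and $S=\mathbb E[ss^\top]$ is finite. The entries of $\operatorname{diag}(\mathcal I_e)^{1/2}$ are locally integrable.

As in [6], absolute continuity is meant locally, along almost every line parallel to a coordinate axis.

Given a twice-differentiable $\Psi:\mathbb R^d\to\mathbb R^k$ and orthogonal projectors $P_g$, define
$$n_g=\mathbb E\|J_\Psi P_g\|_F^2,\qquad (t_g)_i=\operatorname{Tr}(P_g\nabla^2\Psi_i)+\nabla\Psi_i^\top P_g\,s,$$
$$D_{gg'}=\sigma^{-2}\,\mathbb E\big\langle J_fP_gJ_\Psi^\top,\;J_fP_{g'}J_\Psi^\top\big\rangle_F+\mathbb E\langle t_g,t_{g'}\rangle .$$

**Theorem 1 ($\Psi$-bound from [1]).** *Let Assumption 1 hold, and let $P_1,P_2$ be complementary orthogonal projectors. Suppose that $n=(n_g)$ and $D$ are finite, that $D\succ0$, and that $J_\Psi(x)P_g\,p(e,x)\to0$ as $\|x\|\to\infty$ for each $g$ and almost every $e$. Then every attack satisfies*
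$$\mathbb E\|\Psi(\hat x)-\Psi(x)\|^2\ \ge\ n^\top D^{-1}n. \tag{1}$$

**Limitations of the existing proof.** The proof in [1] has three stages. It first invokes the Gill–Levit inequality, whose own proof differentiates the joint density, discards a boundary term, shows that the likelihood score is centered, and applies Cauchy–Schwarz. It then expands the three terms of that inequality. Finally, it maximizes a ratio by a second Cauchy–Schwarz argument.

That route also needs a fourth stage. Gill and Levit work on a compact domain, and the version on $\mathbb R^d$ quoted in [1] is false without a further hypothesis (Appendix A.1). Theorem 1 is nevertheless correct, as our proof shows.

### 3.2 A Bound from Directions the Attacker Cannot See

We use Assumption 1 only to know that $\pi\in W^{1,1}(\mathbb R^d)$, that is, $\pi$ has an integrable weak gradient $\nabla\pi=\pi s$. This allows integration by parts:
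$$\mathbb E[\operatorname{div}F+F\cdot s]=0 \tag{2}$$
for every differentiable, compactly supported vector field $F$ for which the integrand is in $L^1(\pi)$. For $F\in C^1$, this is the definition of the weak gradient, and no other case arises when $f\in C^1$ and $\Psi\in C^2$. Appendix A.3 checks both calculus facts without assuming that derivatives are continuous.

The following lemma is our only tool. Its proof, and those of the bounds, are in Appendix A.2.

**Lemma 1 (Noise cancellation).** *Let $\pi\in W^{1,1}(\mathbb R^d)$ and $\sigma\ge0$. Let $\psi:\mathbb R^d\to\mathbb R$ and $v:\mathbb R^d\to\mathbb R^d$ be differentiable, and let $u:\mathbb R^d\to\mathbb R^m$ satisfy*
$$J_f\,v=\sigma u\qquad\pi\text{-almost surely}.$$
*Put $t=\operatorname{div}v+v\cdot s$. If $v,u,t\in L^2(\pi)$ and $v\cdot\nabla\psi\in L^1(\pi)$, then every measurable $a:\mathbb R^m\to\mathbb R$ satisfies*
$$\mathbb E\big(a(e)-\psi(x)\big)^2\ \ge\ 2\,\mathbb E[v\cdot\nabla\psi]-\mathbb E\,t^2-\mathbb E\|u\|^2. \tag{3}$$

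To interpret the lemma, move $x$ with velocity $v$ and $\xi$ with velocity $-u$. The embedding has velocity $J_fv-\sigma u=0$, so the attacker's guess stays still while the target moves at rate $v\cdot\nabla\psi$. The two subtracted terms measure how much this motion disturbs the distributions of the input and of the noise.

### 3.3 Bounding the Error under $\Psi$

Summing Lemma 1 over the coordinates of $\Psi$ gives our main result.

**Theorem 2 ($\Psi$-bound without a tail condition).** *Let $\pi\in W^{1,1}(\mathbb R^d)$, let $\sigma>0$, and let $\Psi$ be twice differentiable. Let $(P_g)$ be any finite family of orthogonal projectors for which $n$ and $D$ are finite and $D\succ0$. Then (1) holds for every attack.*

Theorem 2 contains Theorem 1. It also explains the two parts of $D$: the first is the cost of moving the noise, and the second is the cost of moving the input.

## 4 Extending to the Remaining Bounds

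In [1], the MSE bound uses a second imported van Trees inequality, and each zero-noise bound has its own calculation. Here all three are instances of Lemma 1. Throughout this section, $\pi\in W^{1,1}(\mathbb R^d)$, and $S$ and $\bar G=\mathbb E[J_f^\top J_f]$ are finite.

### 4.1 Bounding the MSE

**Corollary 1 (MSE bound from [1]).** *If $\sigma>0$, every attack satisfies*
$$\mathbb E\|\hat x-x\|^2\ge\operatorname{Tr}\big((\mathbb E[\mathcal I_e]+S)^{-1}\big).$$

### 4.2 Bounds with Zero Noise

**Corollary 2 (Zero-noise bounds from [1]).** *Let $\sigma=0$, and let the columns of $U$ be an orthonormal basis of $\operatorname{null}(\bar G)\neq\{0\}$. Every attack satisfies*
$$\mathbb E\|\hat x-x\|^2\ge\operatorname{Tr}\big((U^\top SU)^{-1}\big).$$
*For twice-differentiable $\Psi$, define $n_{\rm n}$ and $t_{\rm n}$ from the projector $P_{\rm n}=UU^\top$. If $n_{\rm n}<\infty$ and $0<\mathbb E\|t_{\rm n}\|^2<\infty$, then also*
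$$\mathbb E\|\Psi(\hat x)-\Psi(x)\|^2\ge n_{\rm n}^2\big/\mathbb E\|t_{\rm n}\|^2 .$$

The zero-noise proofs in [1] use full support of $\pi$, continuity of $J_f$, and a tail condition. We need none of these.

Lemma 1 can remain informative when $\bar G$ has full rank. Take $x\sim\mathcal N(0,I_2)$, $e=\|x\|^2$, and $\psi=x_1$, so that $\bar G=4I_2$. The choice $v=(x_2^2,-x_1x_2)$, $u=0$ has $J_fv=0$ and $t=-x_1$. The right side of (3) is then $1$, which the guess $a=0$ attains.

## 5 Conclusion

The four spectrum-aware bounds of [1] follow from one cancellation: an attack cannot respond to a motion of the input and the noise that preserves the embedding. Using this directly removes the van Trees inequalities, the tail conditions, and the separate treatment of deterministic encoders.

## A Appendix

### A.1 The Weighted van Trees Inequality (in the form from [1])

This subsection supports the comparison in Section 3.1 and is not used in our proofs. For scalar $\Psi$, Lemma 2 of [1] asserts that
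$$\mathbb E\big(\Psi(\hat x)-\Psi(x)\big)^2\ge\frac{(\mathbb E[C\cdot\nabla\Psi])^2}{\mathbb E[C^\top\mathcal I_eC]+\mathbb E(\operatorname{div}C+C\cdot s)^2}$$
for any differentiable field $C$ such that these moments are finite and $Cp\to0$ at infinity.

For a counterexample, take $x\sim\mathcal N(0,I_2)$, $f=0$, $\Psi=\exp(-\|x\|^2/2)$, and $C=(1/\Psi-1)\,x/\|x\|^2$, which extends smoothly to the origin. Then $C\pi=\pi(0)(1-\Psi)\,x/\|x\|^2$ tends to zero and has divergence $\pi$, so the denominator is $1$. Also $C\cdot\nabla\Psi=\Psi-1$, and $\Psi(x)$ is uniform on $(0,1)$. The asserted bound is therefore $1/4$, but a constant guess with $\Psi(\hat x)=1/2$ has error $1/12$. The compact-domain theorem of [6] is unaffected.

### A.2 Proofs of the Bounds

**Proof of Lemma 1.** Put
$$h=a(f(x)+\sigma\xi)-\psi(x),\qquad z=t+u\cdot\xi .$$
We may assume $\mathbb Eh^2<\infty$. Since $h^2\ge2hz-z^2$ and $\mathbb Ez^2=\mathbb Et^2+\mathbb E\|u\|^2$, it suffices to prove
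$$\mathbb E[hz]=\mathbb E[v\cdot\nabla\psi]. \tag{4}$$

Suppose first that $a\in C_c^\infty$ and that $v,u$ vanish outside a closed ball $B$. Integrate by parts in $x$ with $\xi$ fixed, using (2) with $F=hv$, and in the Gaussian variable $\xi$ with $x$ fixed:
$$\begin{aligned}
\mathbb E[h\,t]&=-\mathbb E[v\cdot\nabla_xh]=\mathbb E[v\cdot\nabla\psi]-\mathbb E[\nabla a(e)\cdot J_fv],\\
\mathbb E[h\,u\cdot\xi]&=\mathbb E[u\cdot\nabla_\xi h]=\mathbb E[\nabla a(e)\cdot\sigma u].
\end{aligned}$$
All terms are integrable, because $h$ and $\nabla a$ are bounded for $x\in B$ and $J_fv=\sigma u\in L^2(\pi)$. Adding the two lines cancels the attack and gives (4).

Two limits remove the restrictions.

*General $a$.* Let $\mu=\Pr(e\in\cdot\,,\ x\in B)$. Since $h\in L^2$ and $\psi$ is bounded on $B$, we have $a\in L^2(\mu)$. Since $z\in L^2$ vanishes for $x\notin B$, the left side of (4) is continuous in $a\in L^2(\mu)$. As $C_c^\infty$ is dense in $L^2(\mu)$, (4) holds for $a$.

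*General $v,u$.* Fix $\chi\in C_c^\infty(\mathbb R^d)$ with $\chi(0)=1$, and let $\chi_R(x)=\chi(x/R)$. For the pair $(\chi_Rv,\chi_Ru)$, (4) reads
$$\mathbb E[\chi_R\,hz]+\mathbb E[hv\cdot\nabla\chi_R]=\mathbb E[\chi_R\,v\cdot\nabla\psi].$$
The middle term is $O(1/R)$ because $h,v\in L^2$. Letting $R\to\infty$ gives (4) by dominated convergence. ∎

**Proof of Theorem 2.** Let $w=D^{-1}n$. For each $i\le k$, apply Lemma 1 with
$$\psi=\Psi_i,\qquad a=\Psi_i\circ\mathrm{Att},\qquad v=\sum_gw_gP_g\nabla\Psi_i,\qquad u=J_fv/\sigma .$$
Then $t=\sum_gw_g(t_g)_i$ and $v\cdot\nabla\psi=\sum_gw_g\|P_g\nabla\Psi_i\|^2$. The integrability conditions hold because each $n_g$ and $D_{gg}$ is finite. By the definitions of $n$ and $D$, the sum of (3) over $i$ is
$$\mathbb E\|\Psi(\hat x)-\Psi(x)\|^2\ \ge\ 2w^\top n-w^\top Dw\ =\ n^\top D^{-1}n.\qquad∎$$

**Proof of Corollaries 1 and 2.** The inverses exist because $S\succ0$. Indeed, $b^\top Sb=0$ makes the density $\pi$ invariant under translations along $b$, which forces $b=0$. In each case below, we sum (3) over $i$ with $\psi=\Psi_i$, $a=\Psi_i\circ\mathrm{Att}$, and $v=Q\nabla\Psi_i$ for a constant matrix $Q$. In the last two cases we take $u=0$, which is allowed because $\mathbb E\|J_fU\|_F^2=\operatorname{Tr}(U^\top\bar GU)=0$.

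- *MSE, $\sigma>0$.* Take $\Psi(x)=x$, $u=J_fv/\sigma$, and $Q=M^{-1}$, where $M=\mathbb E[\mathcal I_e]+S$. The bound is $2\operatorname{Tr}Q-\operatorname{Tr}(QMQ)=\operatorname{Tr}M^{-1}$.
- *MSE, $\sigma=0$.* Take $\Psi(x)=x$ and $Q=U(U^\top SU)^{-1}U^\top$. The bound is $2\operatorname{Tr}Q-\operatorname{Tr}(QSQ)=\operatorname{Tr}\big((U^\top SU)^{-1}\big)$.
- *General $\Psi$, $\sigma=0$.* Take $Q=wP_{\rm n}$ with $w=n_{\rm n}/\mathbb E\|t_{\rm n}\|^2$. The bound is $2wn_{\rm n}-w^2\,\mathbb E\|t_{\rm n}\|^2=n_{\rm n}^2/\mathbb E\|t_{\rm n}\|^2$. ∎

### A.3 Proofs of the Calculus Facts

**Assumption 1 implies $\pi\in W^{1,1}$.** An everywhere differentiable function on a compact interval is absolutely continuous if its derivative is integrable [15, Theorem 7.21]. Hence $f$ is locally absolutely continuous on almost every axis-parallel line. Fixing a suitable $e$, the same holds for
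$$\pi(x)\ \propto\ p(e,x)\exp\big(\|e-f(x)\|^2/2\sigma^2\big).$$
The gradient of $\pi$ vanishes almost everywhere on $\{\pi=0\}$, so $\int\|\nabla\pi\|=\mathbb E\|s\|<\infty$. An integrable function that is locally absolutely continuous on almost all such lines, with integrable gradient, lies in $W^{1,1}$ [16, §4.9]. ∎

**Equation (2) when $F$ is not $C^1$.** We use Goursat's bisection argument; see [17] for much more general divergence theorems. For a cube $K$ and an affine field $L$, the trace of $\pi$ on $\partial K$ satisfies [16, §4.3]
$$\int_{\partial K}\pi\,L\cdot\nu=\int_K(\pi\operatorname{div}L+L\cdot\nabla\pi), \tag{5}$$
where $\nu$ is the outer normal. If $K$ has center $c$ and side $\ell$, the choice $L=x-c$ gives
$$\ell\int_{\partial K}\pi\le\int_K\big(2d\,\pi+\sqrt d\,\ell\,\|\nabla\pi\|\big). \tag{6}$$

Fix $\varepsilon>0$. Since $F\cdot s\in L^1(\pi)$, also $\operatorname{div}F\in L^1(\pi)$. By the Vitali–Carathéodory theorem [15, Theorem 2.25], there is a lower semicontinuous $\gamma$ with $\gamma>\operatorname{div}F$ everywhere and $\mathbb E[\gamma-\operatorname{div}F]\le\varepsilon$. The quantity
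$$\Phi(K)=\int_K\big(\gamma\pi+F\cdot\nabla\pi+\varepsilon\|\nabla\pi\|\big)-\int_{\partial K}\pi\,F\cdot\nu$$
is additive when $K$ is split into $2^d$ equal cubes.

Let $K_0$ be a closed cube containing the support of $F$ in its interior, and suppose $\Phi(K_0)<0$. Repeated splitting gives nested closed cubes $K_j$ with $\Phi(K_j)<0$, whose sides $\ell_j$ tend to zero and which share a point $x_0$. Let $L$ be the first-order Taylor polynomial of $F$ at $x_0$, so that $\sup_{K_j}\|F-L\|=o(\ell_j)$. By (5) and (6),
$$\Phi(K_j)\ge\int_{K_j}\Big[\big(\gamma-\operatorname{div}F(x_0)-o(1)\big)\pi+\big(\varepsilon-o(1)\big)\|\nabla\pi\|\Big].$$
By lower semicontinuity, the right side is nonnegative for large $j$, a contradiction.

Thus $\Phi(K_0)\ge0$. The boundary term on $K_0$ is zero, so letting $\varepsilon\to0$ gives $\mathbb E[\operatorname{div}F+F\cdot s]\ge0$. Replacing $F$ by $-F$ gives (2). ∎
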